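\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\val}{\mathrm{val}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ntot}{N_{\mathrm{tot}}}

\begin{document}
\title{The Price of One Constraint: Sample, Time and Memory Complexity of Robust Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider robust constrained Markov decision processes (RCMDPs) in which the real environment is one fixed, unknown kernel from a rectangular uncertainty set (a static adversary), and the agent competes with the best feasible policy. Robust MDPs and constrained MDPs each have Markov optimal policies, polynomial-time algorithms, and sample complexity linear in the number of states. We prove that their combination loses all three properties, already with a single constraint. For $\chi^2$ sets whose radius $\rho$ is bounded away from zero, the minimax sample complexity with a generative model is $\tilde\Theta(\rho S^2AH^5/\epsilon^2)$, for $S$ states, $A\le S$ actions, horizon $H$ and accuracy $\epsilon$. This is $S$ times the bound known without the constraint. For $\chi^2$ and KL sets of any fixed radius, finding even the first action of a near-optimal policy is PSPACE-complete, and such a policy may need $2^{(SH)^{\Omega(1)}}$ memory states. Both statements hold when sub-optimality and violation as large as $H^{0.99}$ are allowed. In particular, no state augmentation of polynomial size solves the problem. All three lower bounds come from one mechanism: a constraint lets a fully observed, rectangular model carry information that the adversary cannot read and the agent cannot profitably falsify.
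\end{abstract}

\section{Introduction}
A policy trained in a simulator is deployed in an environment that the simulator only approximates. When it must also meet a safety requirement there, the natural model is the robust constrained MDP (RCMDP)
\begin{equation}\label{eq:rcmdp}
V^*=\max_\pi\ \min_{P\in\cP}V_r^{\pi,P}\quad\text{subject to}\quad\min_{P\in\cP}V_g^{\pi,P}\ge b .
\end{equation}
Here $V_r^{\pi,P}$ and $V_g^{\pi,P}$ are the expected total reward and utility, and $\cP$ is an $(s,a)$-rectangular set of kernels. The real environment is unknown, but it does not watch the agent and rewrite its own dynamics. Each minimum in~\eqref{eq:rcmdp} therefore selects one kernel before the episode starts. This is the \emph{static} adversary. The maximum is over all randomized, history-dependent policies.

Robustness alone~\cite{iyengar,xu} and constraints alone~\cite{altman,vaswani} are well understood. Algorithms for their combination have mostly searched over Markov policies~\cite{wang,epigraph,rnpg} or assumed an optimization oracle~\cite{ghosh}. Ganguly and Ghosh~\cite{source} showed that Markov policies lose reward. By adding the remaining utility budget to the state, they obtained an efficient algorithm that uses $\tilde\cO(SAH^5/\epsilon^2)$ samples. Their guarantee changes~\eqref{eq:rcmdp} in two ways. The adversary becomes \emph{dynamic}, meaning that it may react to the history, and the benchmark is the best policy that meets the threshold on every trajectory. They leave open both competing with the true optimum and proving a lower bound. We ask:
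\begin{center}
\emph{How many samples, how much computation and how much memory\\ does problem~\eqref{eq:rcmdp} itself require?}
\end{center}

\begin{definition}
A policy $\pi$ is an \emph{$\epsilon$-solution} of a feasible RCMDP if
\[
\min_{P\in\cP}V_r^{\pi,P}\ge V^*-\epsilon\qquad\text{and}\qquad\min_{P\in\cP}V_g^{\pi,P}\ge b-\epsilon .
\]
\end{definition}

\textbf{Our Contributions}:
\begin{itemize}
\item We determine the minimax sample complexity for $\chi^2$ sets. It is $\tilde\Theta(\rho S^2AH^5/\epsilon^2)$ when $\rho$ is bounded away from zero and $A\le S$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The bounds match in all five parameters up to logarithms. The first constraint costs a factor $S$, and further constraints cost nothing.
\item We prove that approximate planning is PSPACE-complete with one constraint, two actions, a strictly feasible policy, and $\chi^2$ or KL sets of any fixed radius (Theorem~\ref{thm:pspace}). For total variation (TV) sets it is coNP-hard at constant horizon and accuracy (Proposition~\ref{prop:tv}).
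\item We prove, without complexity assumptions, that $\epsilon$-solutions may need $2^{(SH)^{\Omega(1)}}$ memory states (Theorem~\ref{thm:memory}). Tracking a budget, a multiplier or any other statistic with polynomially many values cannot solve~\eqref{eq:rcmdp}.
\item Our main tool is a simulation theorem: RCMDPs with one constraint simulate games in which part of the state is hidden from the adversary (Theorem~\ref{thm:sim}).
\end{itemize}
The lower bounds concern the static adversary, so they are consistent with~\cite{source}. They show that guarantees of the kind proved there require some change to~\eqref{eq:rcmdp}.

\subsection{Other Related Works}
\textbf{CMDP:} Without robustness, the problem is a linear program with a Markov solution~\cite{altman}, and its sample complexity is linear in $SA$~\cite{vaswani}. A rate of $S^2A$ is known for reward-free exploration~\cite{jin}, where all reward functions must be handled at once. We use the same kind of perturbed uniform distributions~\cite{paninski,jin}, but with two payoff functions that are known in advance.

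\textbf{Robust MDP:} Early sample bounds were quadratic in $S$~\cite{panaganti}, and later work removed the extra factor~\cite{xu,shi}. Under a constraint it cannot be removed. For $(s,a)$-rectangular sets, static and dynamic optimal values agree~\cite{iyengar}. With polytopic sets the discounted problem is in P, while its non-rectangular version is undecidable~\cite{suilen}. Static and dynamic optima can differ under partial observation~\cite{bovy}. Our instances are rectangular and fully observed.

\textbf{RCMDP:} The closest hardness results allow an unrestricted number of objectives. Kitamura et al.~\cite{kitamura} prove NP-hardness over stationary Markov policies with finite uncertainty sets, and refute the general convergence guarantee of~\cite{epigraph}. Exact multi-objective synthesis against a dynamic adversary is PSPACE-hard for stochastic games~\cite{chen} and interval MDPs~\cite{hahn}. Our result needs one constraint and tolerates an almost trivial accuracy. We know of no earlier sample lower bound that separates~\eqref{eq:rcmdp} from the unconstrained problem.

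\textbf{Techniques:} The reward and utility adversaries can be viewed as two types of an informed opponent, as in~\cite{aumann}. We make them discount the two objectives differently, a situation studied for CMDPs in~\cite{feinberg}, and use payments that act as a proper scoring rule~\cite{savage}. Spot-checking the transcript of an interactive proof goes back to~\cite{condon}.

\section{Problem Formulation}
\textbf{Robust CMDP}: There are $S$ states, $A$ actions, $H$ steps and a fixed initial state. The rewards $r_h(s,a)$ and utilities $g_h(s,a)$ are known and lie in $[-1,1]$. A policy maps each history $\tau_h=(s_1,a_1,\dots,s_h)$ to a distribution over actions. We also let it keep private random bits, which by Kuhn's theorem does not enlarge the class. For $j\in\{r,g\}$,
\[
V_j^{\pi,P}=\E^{\pi,P}\sum_{h=1}^Hj_h(s_h,a_h),\qquad V_j^\pi=\min_{P\in\cP}V_j^{\pi,P}.
\]
We take $|b|\le H$ and $\epsilon\le H$.

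\textbf{Uncertainty Set}: Let $P^0$ be the nominal kernel. Then $\cP$ is the product over $(h,s,a)$ of the balls $\{Q:D(Q,P^0_{h,s,a})\le\rho\}$, where $D(Q,P)$ is one of
\[
D_{\rm TV}=\tfrac12\|Q-P\|_1,\qquad D_\chi=\sum_s\frac{(Q(s)-P(s))^2}{P(s)},\qquad D_{\rm KL}=\sum_sQ(s)\ln\frac{Q(s)}{P(s)} .
\]
The last two preserve the support, so a deterministic row has no uncertainty.

\textbf{Generative Model}: A query $(h,s,a)$ returns an independent sample from the unknown row $P^0_{h,s,a}$. Queries may be adaptive, and $\Ntot$ is their number.

\textbf{Memory}: A policy has $m$ \emph{memory states} if it can be run with a variable $z_h\in[m]$ as follows. The law of $a_h$ depends only on $(h,s_h,z_h)$, and the law of $z_{h+1}$ depends only on $(h,s_h,z_h,a_h,s_{h+1})$. A policy that tracks a budget on a grid of size $m$ is an example.

\begin{fact}\label{fact:pert}
If the corresponding row sets of two rectangular uncertainty sets are within $\ell_1$ Hausdorff distance $d$, then the worst-case values of every policy differ by at most $H^2d/2$.
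\end{fact}
Indeed, if two kernels differ by at most $d$ in each row, their laws of $(\tau_h,a_h)$ differ by at most $(h-1)d$ in $\ell_1$.

\section{RCMDP with a Hidden Register}\label{sec:sim}
A static adversary must treat alike all histories that end in the same state. Without a constraint this costs it nothing. With a constraint, the best trade-off between reward and utility depends on the history, and we show that this trade-off can store information. In this section the sets are $\chi^2$ or KL balls, and $p_0=\min\{\rho,1\}/2$.

\paragraph{Blueprints.}
We describe instances at a higher level. A \emph{blueprint} is a finite layered graph with one initial node and all edges between consecutive layers. Each node has a payoff (reward, utility) in $\mathbb R^2$, zero unless stated, which is collected when the node is visited. Nodes outside the last layer are of four kinds.
\begin{itemize}
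\item At a \emph{choice node} the agent selects the successor. A \emph{waiting node} is a choice node with one successor.
\item A \emph{switch} has successors labelled $0$ and $1$, and the adversary selects one.
\item A \emph{leak of rate $\eta$} has an exit and a continuation, and the adversary selects the exit probability in $[0,\eta]$. The leak is \emph{open} if this is $\eta$ and \emph{closed} if it is $0$.
\item At a \emph{draw} the agent selects an action. Each action has a nominal distribution over successors, and the adversary selects a distribution in the ball around it.
\end{itemize}
A \emph{terminal} with payoff $v$ is a path of waiting nodes that pays $v$ in the last layer. A \emph{configuration} lists all the adversary's selections and is fixed before the episode. For a blueprint policy $\sigma$, the value $V_j^\sigma$ is the minimum over configurations.

\begin{lemma}[Realization]\label{lem:real}
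Consider a blueprint with $L$ layers, at most $W$ nodes per layer, at most $A$ actions per node, and leak rates at most $p_0$. Let $B$ be the sum over layers of the largest absolute payoff coordinate in the layer. For every $\kappa>0$ there is an RCMDP with $2W$ states, $A$ actions and horizon at most $B+L(k+2)$, where $k=\lceil p_0^{-1}\ln(2+2BL/\kappa)\rceil$, such that:
\begin{enumerate}
\item[(a)] every blueprint policy $\sigma$ gives a policy $\pi$ with $V_j^\pi\ge V_j^\sigma$ for both $j$;
\item[(b)] every policy $\pi$ gives a blueprint policy $\sigma$ with $V_j^\sigma\ge V_j^\pi-\kappa$ for both $j$.
\end{enumerate}
The nominal distributions of the draws enter only the corresponding rows of $P^0$, and the map in (b) does not depend on them.
\end{lemma}
The proof is in Appendix~\ref{app:real}.

\paragraph{Register games.}
A \emph{register game} has $T$ rounds and at least two actions. Its state consists of a \emph{public part} $y\in Y$ and a \emph{register} $u\in\{0,\dots,K\}$, with $K\ge1$. Before play, the adversary fixes a table of bits $(x_{t,y})$. In round $t$ the agent acts, and the state moves deterministically to some $(y,u)$. The bit $x_{t,y}$ is then revealed, and the state moves again as a function of $(t,y,u,x_{t,y})$. The final state pays $f\in[-F,F]$, where $F\ge1$. The agent sees the whole past, and $\val(\sigma)$ is the minimum over tables of its expected payoff. The essential feature is that the revealed bit cannot depend on the register.

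\begin{theorem}[Simulation]\label{thm:sim}
Fix $\rho>0$. For every register game there is an RCMDP with the same actions, $S=\cO(|Y|K)$ and $H\le F\cdot\poly(T,K)$ such that:
\begin{enumerate}
\item[(a)] every game policy $\sigma$ gives a policy $\pi$ with $V_r^\pi,V_g^\pi\ge\val(\sigma)$;
\item[(b)] every policy $\pi$ gives a game policy $\sigma$ with $\val(\sigma)\ge\frac12(V_r^\pi+V_g^\pi)-\frac12$ and the same law of the first action. If $\pi$ has $m$ memory states, then $\sigma$ carries one of at most $2mS$ values from each round to the next.
\end{enumerate}
For rational $\rho$, $f$ and $F$, the RCMDP is rational and can be built in time polynomial in $F$ and the size of the game.
\end{theorem}
\begin{proof}
We erase the register before each bit is revealed and ask the agent to restore it afterwards. The reward will be exponential in the error of its report and the utility linear in it, so that their sum penalizes every error.

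\emph{Step 1 (construction).} Put
\[
\eta=\min\Big\{p_0,\frac1{2TK}\Big\},\quad\beta=1-\eta,\quad\lambda=\frac{\beta^{-1}-\beta}2,\quad M=\frac{10F}{\eta^2},\quad C=5MT^2K,
\]
and $w_t=M\lambda(T-t+1)$. Then $\beta^{-TK}\le2$ and $\lambda\le1$. A \emph{toll} is a leak of rate $\eta$ with payoff $(\eta C,0)$ whose exit is a terminal with payoff $(-C,C)$. Round $t$ becomes the following $\cO(K)$ layers.
\begin{enumerate}
\item The agent acts, reaches $(y,u_t)$ and collects $(0,-w_tu_t)$. In round $1$ it also collects $(MT,0)$ here.
\item During $K$ layers the register is counted down to zero, with one toll per unit. All paths with public part $y$ now meet in one node.
\item That node is a switch. Its outcome is $x_{t,y}$, which the next nodes record.
\item The agent chooses $K$ times between adding one to the register and passing a toll. Call the resulting register $u_t'$. The agent collects $(-M\beta^{-tK},\,w_tu_t')$.
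\item The game's transition is applied to $(y,u_t',x_{t,y})$.
\end{enumerate}
The final state pays $(\beta^{-TK}f,\,f)$. Call the payoffs that do not belong to tolls \emph{base payoffs}. In each coordinate, their absolute values sum to at most $C$ along every path.

\emph{Step 2 (tolls discount only the reward).} Fix a policy and a table. At a toll with exit probability $q\le\eta$ and continuation value $v\in[-C,C]$, the reward and utility are, respectively,
\[
\eta C-qC+(1-q)v=\beta v+(\eta-q)(C+v),\qquad qC+(1-q)v=v+q(C-v).
\]
So the reward is minimized by opening the toll, which gives $\beta v$. The utility is minimized by closing it, which gives $v$. Apply this by backward induction over histories. Each continuation value is an average of discounted sums of base payoffs, so it lies in $[-C,C]$. The minimizers do not depend on the history and are therefore available to a static adversary.

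Let $\Delta_t=\sum_{i\le t}(u_i-u_i')$. A path without an exit passes $tK+\Delta_t$ tolls in the first $t$ rounds. Hence the worst-case reward and utility for this table are $\E\mathsf R$ and $\E\mathsf G$, both taken over the process without exits, where
\[
\mathsf R=\beta^{\Delta_T}f-M\sum_{t=1}^T(\beta^{\Delta_t}-1),\qquad
\mathsf G=f-M\lambda\sum_{t=1}^T\Delta_t .
\]

\emph{Step 3 (false reports lose).} With $\psi(\Delta)=\beta^\Delta-1+\lambda\Delta$,
\[
\mathsf R+\mathsf G=(1+\beta^{\Delta_T})f-M\sum_t\psi(\Delta_t).
\]
The function $\psi$ is convex, $\psi(0)=0$ and $\psi(\pm1)=\eta^2/(2\beta)$. Thus $\psi\ge\eta^2/2$ at every nonzero integer, and
\begin{equation}\label{eq:truth}
\mathsf R=\mathsf G=f\ \text{ if $u_t'=u_t$ for all $t$},\qquad
\mathsf R+\mathsf G\le3F-5F=-2F\ \text{ otherwise}.
\end{equation}

\emph{Step 4 (policies).} Following a game policy $\sigma$ and reporting truthfully gives both values $\val(\sigma)$. Conversely, given a blueprint policy, let $\sigma$ simulate it without exits and copy its game actions. After the first false report, $\sigma$ plays a fixed action. By~\eqref{eq:truth}, its payoff is at least $(\mathsf R+\mathsf G)/2$ on every path, for every table.

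Now apply Lemma~\ref{lem:real} with $\kappa=1/4$. The first layer has no payoff and no switch, so it is a single step. Between rounds, the two nested simulations retain only the memory state of $\pi$, its current state, and whether it has reported falsely.

\emph{Step 5 (rounding).} Only the nominal exit probability of a toll may be irrational. By Appendix~\ref{app:real}, a rational replacement gives an interval $[0,\eta']$ with $0\le\eta-\eta'\le1/(4H^2)$. This can only increase worst-case values, and by Fact~\ref{fact:pert} it does so by at most $1/4$.
\end{proof}

\begin{remark}[Cost of the dynamic relaxation]
Let the agent write a bit $u$ and receive $F$ if the revealed bit differs from $u$, and $-F$ otherwise. The resulting RCMDP has $H=\cO(F)$ and a policy with $V_r^\pi,V_g^\pi\ge0$. A dynamic adversary can set the switch equal to $u$. By~\eqref{eq:truth}, every policy then has reward or utility at most $-F+1$. So passing to a dynamic adversary can cost $\Omega(H)$, even after re-optimizing the policy.
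\end{remark}

\section{Algorithm}\label{sec:alg}
Algorithm~\ref{alg} supplies the upper bounds. It estimates the uncertainty set and then solves a zero-sum game by multiplicative weights.

\paragraph{A net of kernels.}
Let $d=\epsilon/(4H^2)$, and let $\hat P$ be an empirical row. Consider distributions whose entries have a fixed, polynomially large number of bits. Keep those whose divergence from $\hat P$, computed to accuracy $d\rho/16$, is at most $(1-d/16)\rho$. They all lie in the ball around $\hat P$.

Conversely, if $Q$ is in that ball, then $(1-d/4)Q+(d/4)\hat P$ has divergence at most $(1-d/4)\rho$. Round it, keeping its zero entries. Polynomially many bits keep the divergence below $(1-d/8)\rho$ and the distance to $Q$ below $d$, so the rounded point is kept. The kept points thus form a $d$-net of the ball. Let $\cN$ be the product of these nets. Then $\ln|\cN|$ is polynomial.

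\paragraph{Best responses.}
Given weights $w(j,P)$ on $\{r,g\}\times\cN$, a deterministic policy maximizing $\sum w(j,P)V_j^{\pi,P}$ is obtained from
\begin{equation}\label{eq:br}
\Phi(\tau_h)=\max_a\Big\{\sum_{j,P}w(j,P)\,j_h(s_h,a)\prod_{i<h}P_i(s_{i+1}\mid s_i,a_i)+\sum_{s'}\Phi(\tau_h,a,s')\Big\},
\end{equation}
with $\Phi(\tau_{H+1})=0$ and ties broken in a fixed order.

\begin{algorithm}[h]
\caption{Multiplicative weights over empirical kernels}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $N$ samples at every $(h,s,a)$ and define $\cN$.
\STATE Set $\xi=\epsilon/(32H)$, $b_g=b-\epsilon/4$, and a polynomial $J\ge\xi^{-2}\ln(2|\cN|)$.
\FOR{$b_r=H,\ H-\epsilon/4,\ H-2\epsilon/4,\dots$}
\STATE $w^1\equiv1$.
\FOR{$k=1,\dots,J$}
\STATE $\pi^k\gets$ the best response~\eqref{eq:br} to $w^k$.
\STATE $w^{k+1}(j,P)\gets w^k(j,P)\big(1-\xi\,(V_j^{\pi^k,P}-b_j)/(4H)\big)$.
\ENDFOR
\STATE Let $\hat\pi$ draw $k\in[J]$ uniformly at the start and follow $\pi^k$.
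\STATE \textbf{if} $V_j^{\hat\pi,P}\ge b_j-\epsilon/4$ for all $j$ and all $P\in\cN$ \textbf{then output} $\hat\pi$ and stop.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Polynomial space.}
Weights and policies are recomputed whenever they are needed. An action $\pi^k(\tau)$ is found by evaluating~\eqref{eq:br} depth first, with calls to $w^k$. A weight $w^k(j,P)$ is found by summing over trajectories, with calls to $\pi^1,\dots,\pi^{k-1}$. The recursion has depth $\cO(JH)$, and all numbers have a common denominator of polynomial length. The action probabilities of $\hat\pi$ are therefore computable in space polynomial in the input length and $1/\epsilon$. If $P^0$ is known and rational, it replaces the empirical kernel.

\section{Results}
\subsection{Main Results}
\begin{theorem}[Upper bound]\label{thm:upper}
For a feasible RCMDP, Algorithm~\ref{alg} returns an $\epsilon$-solution with probability at least $1-\delta$ if
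\begin{align*}
N&\ge\frac{320(1+\rho)H^4}{\epsilon^2}\Big(S\ln(N+1)+\ln\frac{SAH}\delta\Big)&&\text{for TV and $\chi^2$ sets},\\
N&\ge\frac{768H^4}{\zeta\min\{\rho,1\}^2\epsilon^2}\ln\frac{2S^2AH}\delta&&\text{for KL sets},
\end{align*}
where $\zeta$ is the smallest positive entry of $P^0$. For TV and $\chi^2$ sets, $\Ntot=\tilde\cO((1+\rho)S^2AH^5/\epsilon^2)$ samples therefore suffice.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. It learns every row in Hellinger distance, which is wasteful in a robust MDP or a CMDP. For RCMDPs with $\chi^2$ sets it is optimal.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider $\chi^2$ sets of radius $\rho>0$, and let $\ell=\ln S\cdot\ln(H+H/\epsilon)$. There are $c_0,C_0>0$, depending only on $\min\{\rho,1\}$, such that the following holds whenever $S\ge C_0$, $2\le A\le S$ and $H\ge C_0\ell\max\{1,\epsilon\}$. If a learner makes at most $\Ntot$ queries and returns an $\epsilon$-solution with probability at least $3/4$ on every feasible RCMDP of these dimensions, then
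\[
\Ntot\ \ge\ c_0\,\frac{(1+\rho)\,S^2AH^5}{\epsilon^2\,\ell^5}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. The learner may use unlimited computation and output any policy. For comparison, when $\rho$ is bounded away from zero, $\tilde\cO(\rho SAH^5/\epsilon^2)$ samples suffice without the constraint~\cite[Theorem~2]{xu} and also for the benchmark of~\cite{source}.

\begin{theorem}[Computation]\label{thm:pspace}
Fix $\chi^2$ or KL sets, a rational $\rho>0$ and $\alpha\in(0,1)$. The following promise problem is PSPACE-complete. The input is a feasible RCMDP with two actions and rational data, including $P^0$. It is promised that there is an action which every $H^\alpha$-solution plays at step $1$ with probability at least $2/3$. The task is to name that action. Hardness holds even when some policy has $V_g^\pi\ge b+H^\alpha$.
\end{theorem}

\begin{theorem}[Memory]\label{thm:memory}
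Fix $\chi^2$ or KL sets, $\rho>0$ and $\alpha\in(0,1)$. There are $c>0$ and arbitrarily large feasible RCMDPs with two actions in which every $H^\alpha$-solution has at least $2^{(SH)^c}$ memory states.
\end{theorem}
The proofs are in Appendices~\ref{app:pspace} and~\ref{app:memory}. Every policy is a $2H$-solution, so these theorems cover almost the whole range of accuracies.

\subsection{Analysis}
\paragraph{From $\epsilon$-solutions to games.}
Suppose a register game has a policy with $\val\ge0$. Apply Theorem~\ref{thm:sim} and set $b=-\epsilon$, where $\epsilon\ge1$. By part (a), the constraint can be met with margin $\epsilon$, and $V^*\ge0$. An $\epsilon$-solution thus has $V_r^\pi\ge-\epsilon$ and $V_g^\pi\ge-2\epsilon$. By part (b) it gives a game policy with
\begin{equation}\label{eq:transfer}
\val(\sigma)\ge-2\epsilon .
\end{equation}
Our games have $F\le\epsilon\cdot\poly$, so $H\le\epsilon Q$ for a polynomial $Q$ independent of $\epsilon$. Choosing $\epsilon=Q^{\lceil1/(1-\alpha)\rceil}$ keeps the size polynomial and makes $\epsilon\ge H^\alpha$.

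\paragraph{Computation and memory.}
For Theorem~\ref{thm:pspace}, the adversary recites the transcript of an interactive proof. The agent keeps the verifier's coins fair by betting on them, while the register checks one secret clause. For Theorem~\ref{thm:memory}, the adversary recites a string twice and the agent must predict the second copy.

\paragraph{Samples.}
For Theorem~\ref{thm:lower}, the adversary names a state and an action, and the agent must imitate a sample from that row. Real and imitated samples reach the same test, and a one-bit hidden register records which is which. The adversary picks the test, so the imitation must be accurate in $\ell_1$. This requires learning $\Omega(S)$ parameters per row.

\subsection{Extension: Many Constraints and TV Sets}
With several constraints, Algorithm~\ref{alg} uses one family of weights for each, and $2|\cN|$ is replaced by the total number of weights. Fact~\ref{fact:pert} holds for all payoff functions at once. So the sample bound is unchanged, and the space remains polynomial.

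TV balls perturb deterministic rows, so Theorem~\ref{thm:sim} does not apply to them directly. A short reduction gives the following (Appendix~\ref{app:tv}).

\begin{proposition}\label{prop:tv}
Fix TV, $\chi^2$ or KL sets and a rational $\rho\in(0,1)$. There are constants $H$ and $\epsilon>0$ for which it is coNP-hard to distinguish RCMDPs where some policy has $\min\{V_r^\pi,V_g^\pi\}\ge b$ from those where every policy has $\min\{V_r^\pi,V_g^\pi\}\le b-\epsilon$.
\end{proposition}

\section{Conclusion and Future Works}
Rectangularity makes robust MDPs tractable, but a single constraint removes that benefit when the environment is fixed and unknown. For $\chi^2$ sets the problem needs $\tilde\Theta(\rho S^2AH^5/\epsilon^2)$ samples. For $\chi^2$ and KL sets it is PSPACE-complete to approximate and admits no small state augmentation. Efficient methods must therefore change the adversary, weaken the benchmark or assume more structure.

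Our sample lower bound does not cover TV or KL sets, and we have not shown it to be tight for vanishing radii or for $A>S$. It would also be useful to find natural conditions under which the static and dynamic optima are close.

\appendix
\subsection{Proof of Lemma~\ref{lem:real}}\label{app:real}
\paragraph{Two-point rows.}
The ball around $(p,1-p)$ consists of the rows $(q,1-q)$ with $q$ in an interval. Call its upper end $q_+(p)$. Both divergences are jointly convex, so $q_+$ is concave and hence continuous on $(0,1)$. Clearly $q_+(p)\ge p$. Also $q_+(p)\to0$ as $p\to0$, because
\begin{equation}\label{eq:kl}
D_\chi\ge D_{\rm KL}\ge q\ln(1/p)-\ln2 .
\end{equation}
If $p\le p_0$, the lower end is $0$, since the row $(0,1)$ has divergence at most $p/(1-p)\le\rho$. So for every $\eta\in(0,p_0]$, some $p\le\eta$ gives exactly the interval $[0,\eta]$.

By~\eqref{eq:kl}, this $p$ is at least $e^{-(\rho+1)/\eta}$. For rational $\rho,\eta$ and $\nu>0$, bisection therefore finds a rational $\tilde p\le\eta$ from which $(\eta,1-\eta)$ has divergence in $[\rho,(1+\nu)\rho]$, in time polynomial in $1/\eta$ and $\ln(1/\nu)$. By convexity, $\eta-\nu\le q_+(\tilde p)\le\eta$. This is the rounding used in Theorem~\ref{thm:sim}.

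\paragraph{Construction.}
A state is a node together with a flag, which is down on arrival. A layer with largest absolute payoff $B'$ becomes three groups of steps.
\begin{enumerate}
\item For $\lceil B'\rceil$ steps the state is held fixed, and the node's payoff is paid in equal parts.
\item If the layer contains a switch, $k$ steps follow. At a switch, each raises the flag with nominal probability $p_0$, and a raised flag stays up. Other nodes wait.
\item One step moves to the next layer. A switch follows its flag, a leak uses the two-point row above, and choice nodes and draws use the action of this step.
\end{enumerate}
Elsewhere all actions have the same nominal row. Surplus actions duplicate an existing one.

\paragraph{Part (a).}
Let $\pi$ follow $\sigma$ on the sequence of nodes and play a fixed action at all other steps. Under any $P\in\cP$, each switch ends with its flag up with a probability that does not depend on the past. No node is visited twice. So the sequence of nodes has the same law as under a random configuration with independent switches, and $V_j^{\pi,P}\ge V_j^\sigma$.

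\paragraph{Part (b).}
Given a configuration $\theta$, define $P^\theta\in\cP$ as follows. It copies $\theta$ at leaks and draws, never raises the flag of a switch set to $0$, and is nominal at a switch set to $1$. Let $\tilde P^\theta$ be the same kernel, except that at a switch set to $1$ the $k$th trial surely raises the flag. The two trajectory laws differ by at most $L(1-p_0)^k$ in total variation. The values thus differ by at most $2BLe^{-p_0k}\le\kappa$.

The policy $\sigma$ runs $\pi$ internally and supplies the omitted steps. After seeing the outcome of a switch, it generates the $k$ flag steps with their law under $\tilde P^\theta$, which depends only on that outcome. Its value under $\theta$ is then $V_j^{\pi,\tilde P^\theta}\ge V_j^\pi-\kappa$. This holds for every $\theta$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{lemma}
Let $P,\hat P$ be distributions and $\mathsf h=\|\sqrt P-\sqrt{\hat P}\|_2$. The $\ell_1$ Hausdorff distance between the balls around them is at most $2\mathsf h$ for TV and $(4+2\sqrt\rho)\mathsf h$ for $\chi^2$. For KL it is at most $2t/\rho$ if the supports agree and $|\ln(\hat P/P)|\le t$ on them.
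\end{lemma}
\begin{proof}
By symmetry it suffices to move a point $Q$ of the ball around $P$ into the ball around $\hat P$. Note that $\|P-\hat P\|_1\le2\mathsf h$. For TV, move $Q$ towards $\hat P$ by at most this distance. For KL, $D_{\rm KL}(Q,\hat P)\le\rho+t$, so mix in $\hat P$ with weight $t/(\rho+t)$.

For $\chi^2$, write $Q=P+\sqrt P\,z$ coordinatewise, with $\|z\|_2^2\le\rho$ and $z\ge-\sqrt P$. Put $z'=\max\{z,-\sqrt{\hat P}\}$ and $e=\sqrt{\hat P}\,z'$. Then $|z'|\le|z|$ and $|z'-z|\le|\sqrt P-\sqrt{\hat P}|$. By Cauchy--Schwarz,
\[
\|e-(Q-P)\|_1\le\|\sqrt{\hat P}(z'-z)\|_1+\|(\sqrt{\hat P}-\sqrt P)z\|_1\le(1+\sqrt\rho)\mathsf h .
\]
In particular $|\sum_se(s)|\le(1+\sqrt\rho)\mathsf h$. Scale down the positive or the negative part of $e$ to obtain $e'$ with sum zero. Then $\hat P+e'$ is a distribution in the ball around $\hat P$, within $2\mathsf h+2(1+\sqrt\rho)\mathsf h$ of $Q$.
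\end{proof}

\paragraph{The good event.}
For an empirical row, $\mathsf h^2\le D_{\rm KL}(\hat P,P)$ and $\Pr(D_{\rm KL}(\hat P,P)>v)\le(N+1)^Se^{-Nv}$~\cite[Theorem~11.2.1]{cover}. Also $(4+2\sqrt\rho)^2\le20(1+\rho)$.

For KL sets take $t=\min\{\rho,1\}d/2$. By the Chernoff bound, each positive entry has $|\hat P(s)/P(s)-1|\le t/2$ except with probability $2e^{-N\zeta t^2/12}$. This implies $|\ln(\hat P(s)/P(s))|\le t$.

By a union bound and the choice of $N$, with probability at least $1-\delta$ every empirical ball is within $d$ of the true ball. Fact~\ref{fact:pert} then gives
\begin{equation}\label{eq:unif}
\Big|V_j^\pi-\min_{P\in\cN}V_j^{\pi,P}\Big|\le H^2d=\epsilon/4\qquad\text{for all $\pi$ and $j$.}
\end{equation}

\paragraph{Correctness.}
Consider the first grid value $b_r\le V^*-\epsilon/4$. It is at least $V^*-\epsilon/2$. The costs $m^k(j,P)=(V_j^{\pi^k,P}-b_j)/(4H)$ lie in $[-1,1]$. With $p^k$ the normalized weights, the multiplicative weights bound~\cite[Theorem~2.1]{ahk} gives, for every $(j,P)$,
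\[
\sum_k\langle p^k,m^k\rangle\le\sum_km^k(j,P)+\xi J+\xi^{-1}\ln(2|\cN|).
\]
By~\eqref{eq:unif}, an optimal policy meets both targets on all of $\cN$. Since $\pi^k$ is a best response, $\langle p^k,m^k\rangle\ge0$. Hence $V_j^{\hat\pi,P}\ge b_j-8H\xi=b_j-\epsilon/4$, and the test succeeds.

The algorithm therefore stops at some $b_r\ge V^*-\epsilon/2$. By the test and~\eqref{eq:unif}, its output has $V_r^{\hat\pi}\ge V^*-\epsilon$ and $V_g^{\hat\pi}\ge b-3\epsilon/4$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Implicit constants depend only on $p_0$. We build a blueprint with $T\ge1/p_0$ stages, for powers of two $n\ge A'\ge2$ and a parameter $\gamma\in(0,1/64]$. These are chosen at the end.

\subsubsection{Parameters}
Let $O=[n]\times\{+,-\}$. The unknowns are signs $\omega_{t,i,a,l}\in\{\pm1\}$ for $t\in[T]$, $a\in[A']$ and $i,l\in[n]$. They define distributions on $O$,
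\[
P_{t,i,a}(l,\pm)=\frac{1\pm\gamma\,\omega_{t,i,a,l}}{2n}.
\]
Put $\eta=p_0$, $\beta=1-\eta\ge1/2$, and
\[
p_1=\frac1{900(1+\rho)T^2},\qquad\phi(q)=p_1q+\sqrt{\rho p_1q(1-p_1q)},\qquad c=\phi'(\tfrac12),\qquad\mu=\frac c{\beta+c}.
\]
If an event has nominal probability $p_1q$, its largest probability over the $\chi^2$ ball is $\phi(q)$. The upper bound follows by data processing. It is attained by rescaling the nominal row on the event and on its complement.

The function $\phi$ is concave and increasing on $[0,1]$, and $\phi(1)\le\sqrt{(1+\rho)p_1}=1/(30T)$. Hence $c\le2/(30T)$ and $\mu\le4/(30T)\le p_0$. Differentiation gives $c\ge\frac12\sqrt{\rho p_1}$. For $q\in[\frac14,\frac34]$ it also gives
\[
|\phi''(q)|=\frac{p_1^2\sqrt\rho}{4(p_1q(1-p_1q))^{3/2}}\le3\sqrt{\rho p_1}\le6c .
\]
We will use
\begin{equation}\label{eq:phi}
\beta\mu=(1-\mu)c,\qquad
\phi(\tfrac12)-\phi(q)\le-c(q-\tfrac12)+c\gamma^2\quad\text{for }|q-\tfrac12|\le\gamma/2 .
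\end{equation}

\subsubsection{A test with one hidden bit}
Put $M=5/\eta$ and $C=(M+3)/\eta$. Each stage has its own test block. The block has one switch for each label $o$ in the disjoint union of $O$ and $[A']$. After seeing the bit $x=x_o$ of that switch, the agent chooses between two terminals,
\[
v^-=(-x,\,-x)\qquad\text{and}\qquad v^+=(x/\beta-M,\ x+\beta M).
\]
The switch of $o$ has two entrances. The \emph{minus entrance} leads straight to it. The \emph{plus entrance} first passes two leaks of rate $\eta$, whose exits are terminals with payoffs $(-C,-C)$ and $(-C,C)$, in this order. Define
\[
E_r=\eta(1+\beta)C+\beta^2M,\qquad E_g=\eta C-\beta^2M .
\]
Both are at least $3$.

\begin{lemma}\label{lem:test}
(a) Suppose the agent chooses the terminal whose sign matches its entrance. Under every configuration, its value for objective $j$ is $-x_o$ at the minus entrance and at least $\beta x_o-E_j$ at the plus entrance.

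(b) Evaluate the reward with both leaks open, and the utility with only the first open. For every behavior of the agent, the average of the two values is at most $-x_o$ at the minus entrance and at most $\beta x_o-\frac12(E_r+E_g)$ at the plus entrance.
\end{lemma}
\begin{proof}
Let $(v_r,v_g)$ be the chosen terminal. Both coordinates lie in $[-C,C]$, so the settings in (b) are the worst ones for the respective objectives. At the plus entrance they give reward $-\eta(1+\beta)C+\beta^2v_r$ and utility $-\eta C+\beta v_g$. Substituting $v^+$ proves (a).

The sum of these two values is $-(E_r+E_g)+\beta(\beta v_r+v_g)$. The quantity $\beta v_r+v_g$ equals $2x$ for $v^+$ and is at most $0$ for $v^-$. At the minus entrance the sum is $v_r+v_g$. This equals $-2x$ for $v^-$ and is at most $3-\eta M=-2$ for $v^+$. This proves (b).
\end{proof}

\subsubsection{The instance}
The main line of stage $t$ consists of the following parts.
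\begin{enumerate}
\item A binary tree of switches announces an action $a_t\in[A']$.
\item \emph{Audit.} Leaf $a_t$ is a leak of rate $\mu$ with payoff $\mu(E_r,E_g)$. It exits to the plus entrance of $a_t$. All continuations merge.
\item A binary tree of switches announces an index $i_t\in[n]$.
\item \emph{Imitation.} Leaf $i_t$ is a leak of rate $\mu$ with payoff $\mu(E_r-\beta/2,\,E_g-\beta/2)$. After an exit, the agent writes some $o\in O$ by binary choices and goes to the plus entrance of $o$. The continuation is draw $i_t$.
\item \emph{Draw.} Draw $i$ pays $\phi(\frac12)$ in both coordinates. Under action $a$, it nominally moves to the minus entrance of $o\in O$ with probability $p_1P_{t,i,a}(o)$, and to check node $a$ with probability $1-p_1$.
\item \emph{Check.} Node $a$ is a leak of rate $\beta\mu$ that exits to the minus entrance of $a$. All continuations merge and lead to the next stage, or to a zero terminal after stage $T$.
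\end{enumerate}
Waiting nodes align the two entrances of each switch, and delay the next stage until the test block has ended. There are only constantly many distinct terminals. So the blueprint has width $\cO(n)$ and depth $\cO(T\ln n)$. It depends on $\omega$ only through the draws.

\begin{lemma}[Knowing $\omega$ suffices]\label{lem:complete}
Some blueprint policy has $V_r^\sigma,V_g^\sigma\ge0$.
\end{lemma}
\begin{proof}
The agent plays $a_t$ at the draw, writes $o\sim P_{t,i_t,a_t}$ when it imitates, and chooses the terminal that matches its entrance. Fix a configuration and an objective $j$. We show by backward induction that the value at the start of each stage is nonnegative. In stage $t$, let $\bar x=x_{a_t}$ and $q=P_{t,i_t,a_t}(\{o\in O:x_o=1\})$.

By Lemma~\ref{lem:test}(a) and the induction hypothesis, the value at the check is at least $-\beta\mu\bar x$. By concavity of $\phi$, the value at the draw is at least
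\[
\phi(\tfrac12)-\phi(q)-\beta\mu\bar x\ \ge\ v:=-c(q-\tfrac12)-\beta\mu\bar x\ \ge\ -1 .
\]
If the imitation leak has exit probability $e\le\mu$, the value there is at least
\[
\mu(E_j-\beta/2)+e(\beta q-E_j)+(1-e)v .
\]
Since $\beta q-E_j\le-2$, this is smallest at $e=\mu$. By~\eqref{eq:phi} it then equals
\[
\beta\mu(q-\tfrac12)+(1-\mu)v=-(1-\mu)\beta\mu\bar x\ \ge\ -\beta\mu\bar x .
\]
For the same reason, the bound at the audit is smallest when that leak is open. It is then $\beta\mu\bar x-(1-\mu)\beta\mu\bar x\ge0$.
\end{proof}

\begin{lemma}[A good policy reveals $\omega$]\label{lem:sound}
Fix a blueprint policy $\sigma$ and announcements $(a_t,i_t)_{t\le T}$. There are vectors $\hat\omega_t\in\{\pm1\}^n$, each determined by $\sigma$, the announcements up to stage $t$, and the signs $\omega_{<t}$ of earlier stages, such that
\[
\tfrac12(V_r^\sigma+V_g^\sigma)\le Tc\gamma\,(\gamma-\bar e/4).
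\]
Here $\bar e=\frac1T\sum_te_t$, and $e_t$ is the fraction of $l\in[n]$ with $\hat\omega_{t,l}\ne\omega_{t,i_t,a_t,l}$.
\end{lemma}
\begin{proof}
We define one configuration for the reward and one for the utility. They differ only as in Lemma~\ref{lem:test}(b), so the history up to an entrance has the same law under both. Both make the given announcements and open every leak on the main line. A stage is then left through an entrance with probability at most $3\mu+\phi(1)\le13/(30T)$. So the draw of stage $t$ is reached with some probability $w_t\in[\frac12,1]$.

\emph{Step 1 (the tests).} We proceed stage by stage. Let $U_t$ be the law of the label that $\sigma$ writes, given that it takes the imitation exit of stage $t$. It is determined by $\sigma$, the announcements so far, and the configuration of the earlier stages. Let $\hat\omega_{t,l}$ be the sign of $U_t(l,+)-U_t(l,-)$. All ties are broken in a fixed way.

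Write $P=P_{t,i_t,a_t}$. Let $X_t$ contain, from each pair $\{(l,+),(l,-)\}$, the element where $P-U_t$ is larger. Since $P$ and $U_t$ have equal total mass,
\begin{equation}\label{eq:gap}
P(X_t)-U_t(X_t)=\frac12\sum_l\Big|\frac{\gamma\,\omega_{t,i_t,a_t,l}}n-\big(U_t(l,+)-U_t(l,-)\big)\Big|\ \ge\ \frac{\gamma e_t}2 .
\end{equation}
Set $x_o=\one\{o\in X_t\}$ for $o\in O$, and $x_a=\one\{a\ne a_t\}$ for $a\in[A']$. Let $q_a=P_{t,i_t,a}(X_t)$, so that $|q_a-\frac12|\le\gamma/2$. For each action $a$ at draw $i_t$, select the rescaled row that gives $X_t$ mass $\phi(q_a)$. The configuration of stage $t$ uses only $\omega_{\le t}$. By induction, $\hat\omega_t$ has the stated dependence.

\emph{Step 2 (one stage).} We bound the average of reward and utility by Lemma~\ref{lem:test}(b), charging the value of each entrance to the node that exits to it. Given that they are reached, the audit contributes at most $\beta\mu x_{a_t}=0$ and the imitation at most $\beta\mu(U_t(X_t)-\frac12)$. Given that the draw is reached and $a$ is played, the draw and the check together contribute at most
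\[
\phi(\tfrac12)-\phi(q_a)-(1-\phi(1))\beta\mu\,\one\{a\ne a_t\}\ \le\ -c\big(P(X_t)-\tfrac12\big)+c\gamma^2 .
\]
This uses~\eqref{eq:phi}, together with $|q_a-P(X_t)|\le\gamma$ and $(1-\phi(1))\beta\mu\ge c/2\ge c\gamma$.

\emph{Step 3 (summing).} The imitation leak is reached with probability $w_t/(1-\mu)$, and $\beta\mu/(1-\mu)=c$. By~\eqref{eq:gap}, stage $t$ therefore contributes at most
\[
w_tc\big(U_t(X_t)-P(X_t)+\gamma^2\big)\le c\gamma^2-c\gamma e_t/4 .
\]
Sum over $t$. The worst-case values are at most the values under our two configurations.
\end{proof}

\subsubsection{Completing the proof}
Multiply all payoffs by $T$. Payoffs on the main line are then $\cO(1)$ and occur in $3T$ layers. Terminal payoffs are $\cO(T)$ and occur in the last layer. Hence $B=\cO(T)$. Apply Lemma~\ref{lem:real} with $\kappa=\epsilon/2$, and set
\[
b=-\epsilon,\qquad\gamma=\frac{128\,\epsilon}{T^2c}=\cO(\epsilon/T).
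\]
When $T\ln n\le H$ and $n\le S$, the RCMDP has $\cO(n)$ states and horizon $\cO(T\ell)$. We may thus take $n=\Theta(S)$ and $T=\Theta(H/\ell)$, and pad with unreachable states and zero-payoff steps. Let $A'$ be the largest power of two not exceeding $\min\{A,n\}$. Then $A'=\Theta(A)$, because $A\le S$. For $C_0$ large enough, $T\ge1/p_0$ and $\gamma\le1/64$.

By Lemma~\ref{lem:complete}, every instance is feasible and has $V^*\ge0$. So an $\epsilon$-solution gives a blueprint policy with $\frac12(V_r^\sigma+V_g^\sigma)\ge-2\epsilon$, through a map that does not involve $\omega$. By Lemma~\ref{lem:sound}, $T^2c\gamma(\bar e/4-\gamma)\le2\epsilon$. Thus
\[
\bar e\le\tfrac1{16}+4\gamma\le\tfrac18\qquad\text{for every sequence of announcements.}
\]

Now draw $\omega$ uniformly, and let $\cD$ consist of the learner's random bits and observations. Draw the announcements uniformly and independently of $(\omega,\cD)$. The learner fails with probability at most $1/4$, so $\E\bar e\le3/8$.

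For $\iota=(t,i,a,l)$, let $e_\iota=\Pr(\hat\omega_{t,l}\ne\omega_\iota\mid i_t=i,\,a_t=a)$. These $Tn^2A'$ numbers have average $\E\bar e$. Under the conditioning, $\hat\omega_{t,l}$ is a function of $(\cD,\omega_{<t})$ and independent randomness. Fano's and Pinsker's inequalities give $I(\omega_\iota;\cD\mid\omega_{<t})\ge2(\frac12-e_\iota)^2$, in nats. By the chain rule, independence of the signs and Jensen's inequality,
\[
I(\omega;\cD)\ \ge\ \sum_\iota I(\omega_\iota;\cD\mid\omega_{<t})\ \ge\ \frac{Tn^2A'}{32}.
\]

On the other hand, every nominal row has KL divergence at most $p_1\gamma^2$ from the corresponding row with $\gamma=0$. The mutual information is at most the average divergence of the law of $\cD$ from its law at $\gamma=0$. By the chain rule for divergence, $I(\omega;\cD)\le\Ntot\,p_1\gamma^2$, also for adaptive queries. Using $c^2\ge\rho p_1/4$,
\[
\Ntot\ \ge\ \frac{Tn^2A'}{32\,p_1\gamma^2}\ \ge\ \frac{\rho\,n^2A'\,T^5}{2^{21}\epsilon^2}.
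\]
Substituting $n$, $A'$ and $T$, and using $\rho\ge p_0(1+\rho)$, proves the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:pspace}}\label{app:pspace}
For membership, run Algorithm~\ref{alg} on the known kernel with $\epsilon=1$ and compute the law of the first action.

For hardness, we use that every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness $1/2$~\cite{shamir}. Write the transcript in bits, append the gate values of the verifier's circuit, and express acceptance as a 3-CNF. This gives the following.

\begin{fact}
For each $\mathcal L\in\mathrm{PSPACE}$, a polynomial-time map sends $w$ to a 3-CNF $\varphi(z_1,\dots,z_n)$ and a set $I\subseteq[n]$ with the following property. Call a law of $z$ \emph{fair} if $z_i$ is uniform given $z_{<i}$ for every $i\in I$. If $w\in\mathcal L$, some fair law satisfies $\varphi$ surely. If $w\notin\mathcal L$, every fair law falsifies $\varphi$ with probability at least $1/2$.
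\end{fact}

\paragraph{The game of a formula.}
Repeat clauses so that their number $m$ is a power of two. The public part is constant. The agent first writes a clause index into the register, and the bits revealed in these rounds are ignored. The next $n$ bits are $z_1,\dots,z_n$. Before each $z_i$ with $i\in I$, the agent bets on its value and wins $+1$ or $-1$. The payoff $f$ is the total winnings, plus $m$ if $z$ falsifies the chosen clause. The register holds the clause, whether it is satisfied so far, the current bet and the winnings. It has polynomially many values.

If $w\in\mathcal L$, draw $z$ from the satisfying fair law and set the ignored bits to $0$. Every policy then has $\E f=0$.

Suppose $w\notin\mathcal L$. Take any distribution over tables, let $\mu$ be the law of $z$, and let $\mu_i=\mu(z_i=1\mid z_{<i})$. The agent chooses a uniform clause and bets on the likelier value each time. This gives
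\[
\E f\ge\sum_{i\in I}\E_\mu|2\mu_i-1|+\mu(\varphi\text{ false}).
\]
Let $\mu'$ be a fair law with the same conditionals as $\mu$ outside $I$, wherever these are defined. Coupling the bits one at a time shows that $D_{\rm TV}(\mu,\mu')\le\sum_{i\in I}\E_\mu|\mu_i-\frac12|$. Hence $\E f\ge\mu'(\varphi\text{ false})\ge1/2$. By the minimax theorem, a single randomized policy has $\E f\ge1/2$ against every table.

\paragraph{Forcing the first action.}
Add a first round whose action $e\in\{0,1\}$ is kept in the public part. Branch $0$ plays the game for $\mathcal L$. Branch $1$ plays the game for the complement of $\mathcal L$, which is also in PSPACE. Idle rounds equalize their lengths. If the bit revealed in the first round is $1$, the adversary concedes and $f$ is set to $1/2$. The final payoff is $40\epsilon(f-\frac12)$.

The correct branch, $e=\one\{w\in\mathcal L\}$, gives a policy with $\val\ge0$. Suppose $\sigma$ takes the other branch with probability $q$. The adversary can concede in the correct branch and use the satisfying fair law in the other, so $\val(\sigma)\le-20q\epsilon$. By~\eqref{eq:transfer}, every $\epsilon$-solution has $q\le1/10$. Choosing $\epsilon\ge H^\alpha$ as described after~\eqref{eq:transfer} completes the reduction.\hfill$\square$

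\subsection{Proof of Theorem~\ref{thm:memory}}\label{app:memory}
Let $n$ be a power of two, and keep the public part constant. The agent writes an index $k\in[n]$ into the register. Then bits $z_1,\dots,z_n$ are revealed, and the register keeps $z_k$. Then bits $z_1',\dots,z_n'$ are revealed, and the agent guesses each one beforehand. With $W$ the number of wrong guesses, the payoff is
\[
8\epsilon\,\big(\one\{z_k\ne z_k'\}-W/n\big).
\]
The register has $\cO(n^2)$ values. Choosing $k$ uniformly and guessing $z_i'=z_i$ has expected payoff $0$ against every table. So~\eqref{eq:transfer} applies, with $\epsilon\ge H^\alpha$ and $SH\le\poly(n)$.

Let $\sigma$ come from an $\epsilon$-solution with $m$ memory states. Take $z$ uniform, $z'=z$, and all other bits $0$. By~\eqref{eq:transfer}, $\E W\le n/4$. Let $Z$ be what $\sigma$ retains after the first string. It takes at most $2mS$ values, and guess $i$ depends on $z$ only through $(Z,z_{<i})$. Write $\mathrm{Ent}$ for entropy and $h_2$ for binary entropy, in nats. Fano's inequality and concavity give
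\[
n\ln2-\ln(2mS)\le\mathrm{Ent}(z\mid Z)=\sum_i\mathrm{Ent}(z_i\mid Z,z_{<i})\le n\,h_2(1/4).
\]
Since $\ln2-h_2(1/4)\ge1/8$, we get $m\ge e^{n/8}/(2S)$. As $SH\le\poly(n)$, the claim follows for large $n$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:tv}}\label{app:tv}
\paragraph{A game with four rounds.}
By the PCP theorem~\cite{pcp}, there is a rational $\nu>0$ such that it is NP-hard to distinguish satisfiable 3-CNFs from those in which every assignment falsifies at least a $\nu$ fraction of the clauses.

The agent picks a clause, which becomes the public part. Three revealed bits give claimed values of its variables. The agent then picks one of these variables, which replaces the clause as the public part. The register keeps its claimed value and whether the claimed values falsify the clause. A fourth bit is revealed. The agent wins if the clause is falsified or the fourth bit differs from the claimed value. The payoff is $(6/\nu)\one\{\text{win}\}-2$.

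If the formula is satisfiable, every policy has $\val=-2$. Otherwise, the fourth row of the table is an assignment, so uniform play wins with probability at least $\nu/3$ and has $\val\ge0$. The parameters $T$, $K$ and $F$ are constants. Theorem~\ref{thm:sim} gives the claim for $\chi^2$ and KL, with $b=0$ and $\epsilon=1$.

\paragraph{TV sets.}
Consider the row sets $\mathcal R(P)=\{Q:(1-\rho)Q\le P\}$. They contain $P$ and leave deterministic rows fixed. For $p\le p_0$ they give the two-point interval $[0,\min\{1,p/(1-\rho)\}]$. These properties are all that Lemma~\ref{lem:real} and Theorem~\ref{thm:sim} need, and no rounding is required. So the claim holds for these sets.

Given such an instance, add an absorbing state $\bot$ with zero payoffs. Replace $j_h$ on the old states by $(1-\rho)^{H-h}(1+j_h)/2\ge0$, and use TV balls. For every $Q\in\mathcal R(P)$, the row $(1-\rho)Q+\rho\,\delta_\bot$ lies in the TV ball around $P$. Conversely, every $P'$ in that ball dominates $(1-\rho)Q$, where $Q\in\mathcal R(P)$ is the normalization of $\min\{P',P\}$. Since payoffs are nonnegative, every policy satisfies
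\[
V_j^{\pi,\mathrm{TV}}=\tfrac12(1-\rho)^{H-1}\big(H+V_j^{\pi,\mathcal R}\big).
\]
The horizon is constant, so this increasing affine map preserves a constant gap.\hfill$\square$

\end{document}
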